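# The Neural Tangent Kernel of Periodically Activated Networks with a Linear Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate networks fit many low-dimensional samples with narrow layers. Existing lower bounds on the Neural Tangent Kernel (NTK) of a deep network miss this regime: for $N$ samples they need a layer of width about $N$, or random inputs of dimension about $\sqrt N$. We remove both requirements for sinusoidal activations. For deterministic data in any dimension, we bound the minimum eigenvalue of the empirical NTK from above and below. At constant frequency the lower bound needs $O(N\log N)$ weights between the last two hidden layers. At frequency of order $\log N$ it needs only $O(N)$ weights, located in any layer after the first. This count is optimal, and the contribution of each such layer is determined up to constants. We also show that the previously claimed growth rate $n_k^{3/2}$ in the width is incorrect, and we give an application to memorization.

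## 1. Introduction

Sinusoidal networks are a standard way to represent images and shapes as functions of their coordinates (Sitzmann et al., 2020). In that use the input dimension is two or three, and every layer is much narrower than the number of samples.

Fix a depth $L\ge2$, widths $n_0,\dots,n_{L-1}$ and $n_L=1$, a frequency $s>0$ and a phase $\varphi$. For weights $W_k\in\mathbb R^{n_{k-1}\times n_k}$, put $f_0(x)=x$ and

$$\theta_k(x)=sW_k^Tf_{k-1}(x)+\varphi\mathbf 1,\qquad f_k(x)=\cos\theta_k(x)\quad(1\le k<L),\qquad f_L(x)=W_L^Tf_{L-1}(x).$$

Cosine and sine networks correspond to $\varphi=0$ and $\varphi=-\pi/2$. Let $J$ be the Jacobian of $(f_L(x_i))_{i\le N}$ with respect to all weights. The empirical NTK is $K_L=JJ^T$. The squared loss satisfies $\|\nabla\mathcal L\|^2\ge2\lambda_{\min}(K_L)\mathcal L$, so $\lambda_{\min}(K_L)$ controls the initial rate of gradient descent.

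Saratchandran, Chng and Lucey (2024), cited below as SCL, studied this eigenvalue for cosine networks. Their theorem assumes random data, a layer with $n_k\ge N$, and an unproved bound on the Lipschitz constants of the layers. Its probability estimate is informative only when the input dimension and the hidden widths are at least of order $N^2$. For deep networks with smooth activations, the best parameter count known to us is that of Bombari, Amani and Mondelli (2022). They require $n_{L-2}n_{L-1}\gg N\log^8N$, random data, and $n_l=O(n_{l-1})$, which forces $n_0\gg\sqrt N$.

This paper makes three contributions.

1. We prove a lower bound under $n_{L-2}n_{L-1}\ge CN\log N$. The data may be deterministic and of any dimension. There is no Lipschitz hypothesis and no ordering of the widths.
2. At logarithmic frequency we remove the remaining logarithm and allow the large layer to sit anywhere after the first: $n_kn_{k+1}\ge CN$ suffices. With fewer than $N$ parameters, $K_L$ is singular.
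3. We prove an upper bound with the same terms, which corrects the scaling stated by SCL.

## 2. Notation and Assumptions

**Notation.** Write $[m]=\{1,\dots,m\}$. The matrix $F_k$ has rows $f_k(x_i)^T$, and $X=F_0$. The symbol $\circ$ is the entrywise product, and $\|\cdot\|$ is the Euclidean or operator norm. Set

$$\tau_l=s^2\beta_l^2n_{l-1},\qquad \Pi_k=\prod_{l=k+1}^L\tau_l,\qquad \hat H_k=\frac{F_kF_k^T}{n_k},\qquad Q_k=s^2\beta_k^2F_{k-1}F_{k-1}^T,$$

where $\beta_l$ is the standard deviation of the entries of $W_l$.

Constants $c,C>0$ may change between lines. They depend only on $L$, the constants $\gamma,\tau_0,\lambda$ below, and a failure exponent $\nu$. The sample size $N$ is large in terms of the same quantities, and $\asymp$ means equality up to such constants. "W.h.p." means that the failure probability can be made smaller than any prescribed negative power of $N$ by adjusting constants. Polynomially many such events may therefore be intersected.

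**Network weights.** All weights are independent, with $(W_l)_{ij}\sim\mathcal N(0,\beta_l^2)$ and $\beta_l>0$. For fixed $\gamma\in(0,1]$ and $\tau_0>0$ we assume:

- **A1.** $n_l\ge N^\gamma$ for $1\le l\le L-1$.
- **A2.** $\tau_l\ge\tau_0$ for $2\le l\le L-1$.

He initialization gives $\tau_l=2s^2$. Both $s$ and $\beta_l$ may depend on $N$.

**Data.** The samples are deterministic. For a fixed $\lambda>0$ we assume:

- **A3.** The matrix $\Gamma=[\exp(-s^2\beta_1^2\|u-u'\|^2/4)]$, indexed by the $2N$ points $\pm x_i$, satisfies $\Gamma\succeq2\lambda I$.

The reflected points appear because a cosine network is an even function of its input. The next proposition, proved in Appendix A, shows that A3 covers pixel grids and the usual random model.

**Proposition 2.1.** *Let $\delta$ be the minimum distance between the $2N$ points $\pm s\beta_1x_i$.*

1. *If $\delta^2\ge4\log(4N)$, then A3 holds with $\lambda=1/4$.*
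2. *If $\delta\ge\delta_0>0$, then A3 holds with $\lambda$ depending only on $n_0$ and $\delta_0$.*
3. *Let the $x_i$ be i.i.d. with $\mathbb E\|x-\mathbb Ex\|^2=\Theta(n_0)$. Suppose $\mathbb P(|h(x)-\mathbb Eh(x)|>t)\le2e^{-ct^2}$ for all $1$-Lipschitz $h$. If $n_0\ge N^\gamma$ and $\tau_1\ge\tau_0$, then A3 holds w.h.p. with $\lambda=\Omega(1)$.*

## 3. Main Result

The weights $W_{k+1}$ contribute to the average diagonal entry of $K_L$ at the scale

$$T_k=n_k\Pi_{k+1}\quad(1\le k\le L-1),\qquad T_0=\Pi_1\|X\|_F^2/N.$$

The theorem gives conditions under which a layer contributes this full amount to the minimum eigenvalue. It also shows that layers with too few weights can be left out of the upper bound.

**Theorem 3.1.** *Assume A1–A3 and fix $\nu>0$. There are constants $c,C$ for which the following holds. For $k\in[L-1]$, let $k^*=\min\{k+1,L-1\}$. Put $a_k=1$ if at least one of the conditions below holds, and $a_k=0$ otherwise:*

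- *(a) $n_k\ge CN\log N$;*
- *(b) $k\le L-2$ and $\min\{n_k,N\}\,n_{k+1}\ge CNn_{k+2}\log(Nn_{k+2})$;*
- *(c) $n_kn_{k+1}\ge CN$, together with $L\ge3$, $\tau_{k^*}\ge C\log^2N$ and $n_{k^*}\le N^{1/\gamma}$.*

*For $0\le k\le L-1$, put $b_k=1$ if $n_kn_{k+1}>N/(2L)$, and $b_k=0$ otherwise. Then, with probability at least $1-N^{-\nu}$,*

$$c\Big(\Pi_1\lambda_{\min}(XX^T)+\sum_{k=1}^{L-1}a_kT_k\Big)\le\lambda_{\min}(K_L)\le C\sum_{k=0}^{L-1}b_kT_k.$$

Since $n_L=1$ and A1 holds, condition (b) at $k=L-2$ is just $n_{L-2}n_{L-1}\ge CN\log N$. Suppose instead that $L\ge3$ and that all hidden layers meet the frequency and width requirements in (c). Then for $k\ge1$ the thresholds defining $a_k$ and $b_k$ differ only by a constant factor.

## 4. Proof of Theorem 3.1

Define the backpropagated vectors by $g_L=1$ and

$$g_k(x)=-s\operatorname{diag}(\sin\theta_k(x))\,W_{k+1}g_{k+1}(x).$$

Let $G_k$ have rows $g_k(x_i)^T$. As in Nguyen, Mondelli and Montúfar (2021), the chain rule gives

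$$K_L=\sum_{k=0}^{L-1}K^{(k)},\qquad K^{(k)}=F_kF_k^T\circ G_{k+1}G_{k+1}^T\succeq0.$$

We repeatedly use Schur's theorem: if $A\succeq A'$ and $B\succeq0$, then $A\circ B\succeq A'\circ B$. In particular $A\circ B\succeq\lambda_{\min}(A)\operatorname{diag}(B)$.

When $n_k,n_{k+1}<N$, both factors of $K^{(k)}$ are singular and this last inequality gives nothing. Theorem 6.1 provides a substitute. For each $k\in[L-1]$, w.h.p. there is a matrix $M$, determined by $W_1,\dots,W_k$, with

$$0\preceq M\preceq\hat H_k,\qquad c\le M_{ii}\le1,\qquad\|M\|\le C(1+N/n_k).\tag{1}$$

Two further ingredients are proved in Appendices B and D.

**Lemma 4.1.** *There are constants $c_1,C_1$ such that w.h.p., for all $i\in[N]$ and $k\in[L-1]$, the vector $\hat g_k=g_k(x_i)\sqrt{n_k/(C_1\Pi_k)}$ satisfies*

$$\|\hat g_k\|^2\le n_k,\qquad\|\hat g_k\|_\infty\le C\sqrt{\log(Nn_k)},\qquad\#\{j:|\hat g_{k,j}|\ge c_1\}\ge c_1n_k.$$

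*In particular $\|g_k(x_i)\|^2\asymp\Pi_k$.*

**Lemma 4.2.** *For each $\eta>0$ and each failure exponent there is $\varepsilon>0$ with the following property. Let $N^\gamma\le n\le N^{1/\gamma}$, and let $M\succeq0$ be $N\times N$ with $M_{ii}\le1$. Let $g:(\mathbb R/2\pi\mathbb Z)^n\to\mathbb R^n$ be measurable, with $\|g\|^2\le n$ and $\|g\|_\infty\le\log N$ everywhere. For uniform $\theta$, assume that the law of $g(\theta)$ is invariant under coordinate sign changes, and that*

$$\|M\|\max_j\mathbb E\,g_j(\theta)^2\le\varepsilon n.$$

*Let $\Theta\in\mathbb R^{N\times n}$ have i.i.d. $\mathcal N(\varphi\mathbf 1,Q)$ columns. Assume that every principal submatrix of $Q$ of order at most $2\log N$ has minimum eigenvalue at least $10\log^2N$. Let $G$ have rows $g(\Theta_{i:})^T$. Then w.h.p. the off-diagonal part of $M\circ GG^T$ has norm at most $\eta n$.*

**Proof of Theorem 3.1.** The minimum eigenvalue is superadditive, so for the lower bound we treat each block separately. Schur's theorem and Lemma 4.1 give $K^{(0)}\succeq c\,\Pi_1\lambda_{\min}(XX^T)I$. We now show that $K^{(k)}\succeq cT_kI$ w.h.p. whenever $a_k=1$.

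*Case (a).* Condition on the earlier layers. The columns of $F_k$ are i.i.d. with squared norm at most $N$. By Theorem 6.1(i) and Lemma A.1, their second moment matrix is at least $cI$. The matrix Chernoff bound (T1) of Appendix A gives $\hat H_k\succeq cI$. Schur's theorem and Lemma 4.1 finish this case.

*Case (b).* Condition on $W_1,\dots,W_k$ and take $M$ from (1). Put $m=n_{k+2}$. Write the $j$th row of $W_{k+2}$ as $\beta_{k+2}v_j^T$, and let $D_j=\operatorname{diag}(\sin\theta_{k+1,j}(x_i))_{i\le N}$. The $Nm\times Nm$ matrices

$$Y_j=(D_jMD_j)\otimes v_jv_j^T\,\mathbf 1\{\|v_j\|^2\le4m\},\qquad j\in[n_{k+1}],$$

are i.i.d. and positive semidefinite, with norm at most $4m\|M\|$.

Theorem 6.1(i), Lemma A.1 and Schur's theorem give $\mathbb ED_jMD_j\succeq cI$. By rotation invariance and $\mathbb E\|v_j\|^4\le3m^2$, the second factor has mean at least $I/4$. The two factors are independent, so $\mathbb EY_j\succeq cI$. Condition (b) and (T1) now give $\sum_jY_j\succeq cn_{k+1}I$ w.h.p.

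This inequality holds on every vector, including vectors that depend on the weights. For a unit vector $u\in\mathbb R^N$, apply it to $U=\sum_iu_i\,e_i\otimes g_{k+2}(x_i)$:

$$u^TK^{(k)}u\ge n_ks^2\beta_{k+2}^2\sum_jU^TY_jU\ge cn_k\tau_{k+2}\min_i\|g_{k+2}(x_i)\|^2\ge cT_k.$$

*Case (c) with $k\le L-2$.* Put $n=n_{k+1}$, condition on all weights except $W_{k+1}$, and take $M$ from (1). The phases $\theta_{k+1}(x_i)$ are the rows of a matrix with i.i.d. Gaussian columns of covariance $\tau_{k+1}\hat H_k$. By Theorem 6.1(ii), this covariance meets the hypothesis of Lemma 4.2.

Let $\Psi$ be the part of the network that maps $f_{k+1}$ to the output. It is fixed by the conditioning. As a function of the phase vector,

$$g_{k+1}(\theta)=-s\operatorname{diag}(\sin\theta)\,\nabla\Psi(\cos\theta).$$

Replacing $\theta_j$ by $-\theta_j$ flips the sign of coordinate $j$ and changes nothing else. This is true for every $\Psi$, which is why the position of the layer does not matter.

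Let $\bar g(\theta)=\hat g_{k+1}(\theta)$ if $\|\hat g_{k+1}(\theta)\|^2\le n$ and $\|\hat g_{k+1}(\theta)\|_\infty\le\log N$, and let $\bar g(\theta)=0$ otherwise. For uniform $\theta$, at most $c_1n/2$ coordinates have $\mathbb E\bar g_j(\theta)^2>2/c_1$. Set those coordinates to zero and call the resulting map $g$. It retains the sign symmetry. By (1), A1 and (c),

$$\|M\|\max_j\mathbb E g_j(\theta)^2\le C(1+N/n_k)\le\varepsilon n$$

for any prescribed $\varepsilon$, once the constant in (c) is large enough. Thus Lemma 4.2 applies.

On the event of Lemma 4.1, the truncation affects none of the actual samples. Hence

$$K^{(k)}\succeq\frac{C_1T_k}{n}\,M\circ GG^T.$$

On the same event, each row of $G$ keeps at least $c_1n/2$ entries of modulus at least $c_1$. So the diagonal of $M\circ GG^T$ is at least $c_2n$, where $c_2$ does not depend on $\varepsilon$. Lemma 4.2 with $\eta=c_2/2$ gives the claim.

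*Case (c) with $k=L-1$.* Here $K^{(k)}=F_{L-1}F_{L-1}^T$. Apply Lemma 4.2 with $n=n_{L-1}$, $M=\mathbf 1\mathbf 1^T$, $g(\theta)=\cos\theta$ and $Q=\tau_{L-1}\hat H_{L-2}$. Theorem 6.1(ii) supplies both the hypothesis on $Q$ and the lower bound $cn$ on the diagonal.

*Upper bound.* We have $\operatorname{rank}K^{(k)}\le n_kn_{k+1}$. The blocks with $b_k=0$ therefore vanish on a common subspace of dimension at least $N/2$. Averaging the Rayleigh quotient over an orthonormal basis of that subspace gives

$$\lambda_{\min}(K_L)\le\frac2N\sum_kb_k\operatorname{tr}K^{(k)}.$$

Finally, $\operatorname{tr}K^{(k)}=\sum_i\|f_k(x_i)\|^2\|g_{k+1}(x_i)\|^2\le CNT_k$ by Lemma 4.1. ∎

## 5. Consequence for Memorization

Full rank of the Jacobian yields interpolation through a doubling argument (Montanari and Zhong, 2022; Nguyen et al., 2021). Madden (2024) obtained comparable neuron counts for generic data and analytic activations, by a rank argument that does not address conditioning.

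**Corollary 5.1.** *Let $L\ge3$, let the $2N$ points $\pm x_i$ be distinct, and let all hidden widths lie in $[N^\gamma,N^{1/\gamma}]$. Suppose $n_kn_{k+1}\ge C(L,\gamma)N$ for some $k\in[L-1]$. Then every $y\in\mathbb R^N$ equals $F_L$ for some choice of weights.*

*Proof.* Consider the network with hidden widths $\lfloor n_l/2\rfloor$ and output vector $F'_L$. Choose the $\beta_l$ so large that Proposition 2.1(1) and condition (c) apply, with $\gamma/2$ in place of $\gamma$. By Theorem 3.1 the Jacobian has rank $N$ at some weights $W^0$. The submersion theorem gives $W$ and $t>0$ with $F'_L(W)-F'_L(W^0)=ty$. Place the two networks side by side, and multiply their output weights by $1/t$ and $-1/t$. ∎

## 6. Feature Matrices of Narrow Layers

For $\xi\sim\mathcal N(0,Q)$ in $\mathbb R^N$, define

$$\Lambda(Q)=\min\big\{\lambda_{\min}(\mathbb E\cos\xi\cos\xi^T),\ \lambda_{\min}(\mathbb E\sin\xi\sin\xi^T)\big\}.$$

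Given the earlier layers, the columns of $F_k$ are i.i.d. copies of $\cos(\xi+\varphi\mathbf 1)$ with $Q=Q_k$. The next theorem, proved in Appendix C, describes the nondegeneracy that survives when $n_k<N$.

**Theorem 6.1.** *Under A1–A3, the following hold w.h.p. for all $k\in[L-1]$.*

- *(i) $\Lambda(Q_k/2)\ge c$.*
- *(ii) Every principal submatrix of $\hat H_k$ of order at most $2\log N$ is at least $cI$.*
- *(iii) For $R=C(1+N/n_k)$, the matrix $M=R\hat H_k(\hat H_k+RI)^{-1}$ satisfies (1).*

## 7. Examples

**Pixel grids.** Take the grid $\{1,\dots,m\}^{n_0}$ with $n_0$ fixed. Use He initialization, $s\ge1$, $L\ge3$, and hidden widths equal to $n\le N/(2Ln_0)$. Proposition 2.1(2) gives A3. We have $b_0=0$ and $T_k=n(2s^2)^{L-k-1}$. Theorem 3.1 gives, w.h.p.,

$$\lambda_{\min}(K_L)=\begin{cases}\Theta(n),&s\text{ fixed and }n\ge C\sqrt{N\log N},\\ \Theta(ns^{2(L-2)}),&s\ge C\log N\text{ and }n\ge C\sqrt N,\\ 0,&n\le c\sqrt N.\end{cases}$$

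**The exponent $3/2$.** Take $L=2$, $\varphi=0$, standard Gaussian data, $s=\beta_2=1$, $\beta_1=1/n_0$, $n_0=N^3$ and $n_1=N^{16}$. Then $\|W_1\|^2=O(\beta_1n_1/n_0)$ w.h.p. So the Lipschitz hypothesis of SCL holds at the hidden layer, the only layer where their proof uses it. Their Theorem 3.1 asserts

$$\lambda_{\min}(K_2)=\Omega((\beta_1n_1)^{3/2})=\Omega(N^{19.5}).$$

However, $(K_2)_{11}\le n_1+\|x_1\|^2\|W_2\|^2=O(N^{19})$ w.h.p. One source of the discrepancy is their Lemma A.1, where Gaussian integrals are not divided by the standard deviation.

## 8. Related Work

Nguyen et al. (2021) treat deep ReLU networks with one layer of width $\tilde\Omega(N)$, and SCL follow their scheme. Karhadkar, Murray and Montúfar (2024) allow separated spherical data in fixed dimension. Their deep result needs a pyramidal ReLU network whose first layer has width $\tilde\Omega(N)$. The convergence results for neural fields of Saratchandran, Ramasinghe and Lucey (2024) also use widths at least linear in $N$.

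Sublinear widths were reached for two-layer networks by Soltanolkotabi, Javanmard and Lee (2019) and by Montanari and Zhong (2022). Bombari et al. (2022) reached them for deep networks. All three rely on high-dimensional random samples. With $\beta_L=\Theta(1)$, case (b) gives the bound $\Omega(n_{L-2}n_{L-1})$ of Bombari et al. under weaker assumptions on data and widths. Their theorem covers more activations than ours.

Several devices in our proofs are borrowed. Hadamard powers and matrix Chernoff bounds over neurons appear in Oymak and Soltanolkotabi (2020). Ridge-regularized matrix concentration is standard for random Fourier features (Avron et al., 2017). Appendix B uses Gaussian conditioning, as in Yang (2019). Appendix D uses standard decoupling by random subsets (Vershynin, 2018) and the familiar fact that low trace moments require only limited independence. Proposition 2.1(2) is a classical estimate in the style of Ingham and of Narcowich and Ward (1991).

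## 9. Discussion and Conclusion

At logarithmic frequency, a constant number of weights per sample gives a sinusoidal network an NTK gap of the correct order, even on a low-dimensional grid.

Some questions remain. At constant frequency we do not know whether the logarithm or the factor $n_{k+2}$ in (b) can be removed. The first layer enters the lower bound only through $\lambda_{\min}(XX^T)$, so the two bounds need not match when $b_0T_0$ dominates. Assumption A2 excludes vanishing preactivations, which SCL formally allow. Finally, all statements concern initialization, and we do not track the kernel during training.

## Appendix A. Preliminary lemmas

Besides scalar concentration inequalities, we use four published results.

**(T1) Matrix Chernoff** (Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$.

- If $\mathbb EY\succeq\mu I$, then $\mathbb P(\lambda_{\min}(Y)\le\mu/2)\le de^{-\mu/(8B)}$.
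- If $\mathbb EY\preceq\mu I$, then $\mathbb P(\|Y\|\ge6\mu)\le d\,2^{-6\mu/B}$.

**(T2) Hypercontractivity** (Nelson, 1973). Let $w',w''$ be independent standard Gaussian vectors and $w=(w'+w'')/\sqrt2$. Then $\|\mathbb E[h(w')\mid w]\|_{L^3}\le\|h(w')\|_{L^2}$.

**(T3) Talagrand's inequality** (Bousquet, 2002). Let $S=\sup_h|n^{-1}\sum_jh(Z_j)|$ with $Z_j$ i.i.d. Here $h$ ranges over a separable class of centered functions with $|h|\le U$ and $\mathbb Eh^2\le\sigma^2$. Then, with probability at least $1-e^{-t}$,

$$S\le2\,\mathbb ES+C\sigma\sqrt{t/n}+CUt/n.$$

**(T4) Sharp matrix concentration** (Brailovskaya and van Handel, 2024, §2.3.2, applied to the self-adjoint dilation, whose free model has norm at most $2\sigma$). Let $V=\sum_\alpha\epsilon_\alpha A_\alpha$ be a $d_1\times d_2$ matrix with independent uniform signs $\epsilon_\alpha$, and let $d=d_1+d_2$. Suppose $\|\mathbb EVV^T\|,\|\mathbb EV^TV\|\le\sigma^2$, and $\|\sum_\alpha u_\alpha A_\alpha\|_F\le v\|u\|$ for all $u$. Then for $t\ge1$, with probability at least $1-2de^{-t}$,

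$$\|V\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}d+v^{1/3}\sigma^{2/3}t^{2/3}+vt\big).$$

**Lemma A.1.** *Let $\xi\sim\mathcal N(0,Q)$.*

1. *For every $\alpha\in\mathbb R^N$, the second moment matrices of $\cos(\xi+\alpha)$ and $\sin(\xi+\alpha)$ are at least $\Lambda(Q)I$.*
2. *If $Q\succeq Q'\succeq0$, then $\Lambda(Q)\ge\Lambda(Q')$.*
3. *If all $Q_{ii}\le t$, then $\Lambda(Q)\ge e^{-t}\min_{q\in\{r,r+1\}}\lambda_{\min}(Q^{\circ q})/q!$ for every $r\ge1$.*

*Proof.* Write $\cos(\xi+\alpha)=D\cos\xi-D'\sin\xi$, where $D,D'$ are diagonal and $D^2+D'^2=I$. The cross moments vanish by the symmetry $\xi\mapsto-\xi$. This proves (1) for the cosine, and the sine is a shifted cosine.

For (2), write $\xi=\xi'+\xi''$ with independent summands and $\xi'\sim\mathcal N(0,Q')$. Apply (1) conditionally on $\xi''$.

For (3), the two matrices defining $\Lambda(Q)$ have entries $e^{-(Q_{ii}+Q_{jj})/2}\cosh Q_{ij}$ and $e^{-(Q_{ii}+Q_{jj})/2}\sinh Q_{ij}$. Every term of their Taylor series is positive semidefinite. Keep the term of order $r$ or $r+1$ with the correct parity. ∎

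The matrix $\Gamma$ has block form $\left(\begin{smallmatrix}A&B\\B&A\end{smallmatrix}\right)$, and the two matrices defining $\Lambda(Q_1/2)$ are $(A\pm B)/2$. Therefore

$$\text{A3 is equivalent to }\Lambda(Q_1/2)\ge\lambda.\tag{2}$$

**Proof of Proposition 2.1.** Part (1) follows from Gershgorin's theorem.

For (2), let $u,u'$ range over the points $\pm s\beta_1x_i$. Then $\Gamma_{uu'}=\mathbb Ee^{\mathrm i\langle w,u-u'\rangle}$ with $w\sim\mathcal N(0,I/2)$. Fix a smooth, even, compactly supported probability density $\psi$. The density of $w$ dominates $c_AA^{-n_0}\psi(\cdot/A)$ for some $c_A>0$, so

$$\Gamma\succeq c_A\big[\hat\psi(A(u-u'))\big].$$

The last matrix has unit diagonal. Since $|\hat\psi(u)|\le C\|u\|^{-n_0-1}$, a packing argument bounds its absolute off-diagonal row sums by $C(n_0,\delta_0)A^{-n_0-1}$. Choose $A$ so that this is at most $1/2$.

For (3), let $y_i$ be the projection of $x_i$ orthogonal to $\mathbb Ex$. These vectors are centered. The removed direction has variance $O(1)$, so $\mathbb E\|y_i\|^2\asymp n_0$. Lipschitz concentration gives $\|y_i\|^2\asymp n_0$ w.h.p. Conditioning on $y_j$, it also gives $|\langle y_i,y_j\rangle|\le C\sqrt{n_0\log N}$ for $i\ne j$.

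Thus $Q'=\frac{\tau_0}{2n_0}[\langle y_i,y_j\rangle]\preceq Q_1/2$ has diagonal entries of order one and off-diagonal entries at most $N^{-\gamma/3}$ in modulus. For fixed $q>3/\gamma$, Gershgorin's theorem gives $Q'^{\circ q}\succeq cI$. Apply Lemma A.1 and (2). ∎

**Lemma A.2.** *Fix $\kappa,\mu\in(0,1]$ and let $n\ge\log^2N$. Let $z_1,\dots,z_n$ be i.i.d. in $[-1,1]^N$ with $\mathbb Ezz^T\succeq\kappa I$, and put $\hat H=n^{-1}\sum_jz_jz_j^T$. Let $M\succeq0$ be deterministic with $\mu\le M_{ii}\le1$. Then w.h.p. there is a matrix $M'$ with*

$$0\preceq M'\preceq M\circ\hat H,\qquad M'_{ii}\ge\kappa\mu/3,\qquad\|M'\|\le R:=\max\{1,C\|M\|\log N/n\}.$$

*Proof.* Put $Y=M\circ\hat H$ and $D_j=\operatorname{diag}(z_j)$. Fix $i$, and let $P=I-e_ie_i^T$ and $\Delta=\kappa\mu e_ie_i^T+RP$. By Schur's theorem, the matrices

$$\Delta^{-1/2}(D_jMD_j+RP)\Delta^{-1/2}$$

have mean at least $I$. Since $D_j$ commutes with $\Delta$, their norms are at most

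$$1+\|M^{1/2}\Delta^{-1}M^{1/2}\|\le1+\frac1{\kappa\mu}+\frac{\|M\|}R\le\frac{2n}{C\log N}.$$

By (T1), w.h.p. $Y+RP\succeq\Delta/2\succeq\frac{\kappa\mu}2e_ie_i^T$ for every $i$. Take $M'=RY(Y+RI)^{-1}$, which is dominated by both $Y$ and $RI$. Then

$$M'_{ii}=\min_u\big\{u^TYu+R\|e_i-u\|^2\big\}\ge\min_t\Big\{\frac{\kappa\mu}2t^2+(1-t)^2\Big\}\ge\frac{\kappa\mu}3.\qquad∎$$

## Appendix B. Proof of Lemma 4.1

Fix $x=x_i$, which is nonzero by A3. Let $u_l=f_l(x)/\|f_l(x)\|$. For $l<L$ we can generate the weights successively as

$$W_l=\beta_l\big(u_{l-1}\omega_l^T+(I-u_{l-1}u_{l-1}^T)\tilde W_l\big),$$

where all $\omega_l$ and $\tilde W_l$ are independent with standard Gaussian entries. The hidden features at $x$ depend only on the $\omega_l$. With $S_k=\operatorname{diag}(\sin\theta_k(x))$, the recursion becomes

$$g_k=-s\beta_{k+1}\|g_{k+1}\|\,y_k,\qquad y_k=S_k(\zeta_k+\rho_ku_k).\tag{3}$$

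Here $\zeta_{L-1}=W_L/\beta_L$ and $\rho_{L-1}=0$. For $k<L-1$,

$$\zeta_k=\frac{\tilde W_{k+1}g_{k+1}}{\|g_{k+1}\|},\qquad\rho_k=\frac{\langle\omega_{k+1},g_{k+1}\rangle}{\|g_{k+1}\|}-\langle u_k,\zeta_k\rangle.$$

The denominators are nonzero almost surely. Since $g_{k+1}$ does not involve $\tilde W_{k+1}$, each $\zeta_k$ is standard Gaussian and independent of $(\omega_l)_l$.

Theorem 6.1(i), Lemma A.1 and Hoeffding's inequality give $\operatorname{tr}S_k^2\ge cn_k$ w.h.p. So at least $cn_k$ diagonal entries of $S_k$ have modulus at least $c$. By independence, w.h.p. at least half of these coordinates also have $|\zeta_{k,j}|\ge1/2$. Gaussian tail bounds further give, w.h.p.,

$$\|\zeta_k\|,\|\omega_k\|\le2\sqrt{n_k},\qquad\|\zeta_k\|_\infty\le C\sqrt{\log(Nn_k)},$$

$$|\langle u_k,\zeta_k\rangle|\le C\sqrt{\log N},\qquad|\langle S_k\omega_k,\zeta_k\rangle|\le C\sqrt{n_k\log N}.$$

On these events we show by downward induction that $|\rho_k|\le C\sqrt{\log N}$. Suppose this holds at $k$. At most $16\rho_k^2=o(n_k)$ coordinates of $\rho_ku_k$ exceed $1/4$ in modulus. Hence $y_k$ has at least $cn_k$ coordinates of modulus at least $c$. Moreover,

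$$\|y_k\|^2\asymp n_k,\qquad\|y_k\|_\infty\le C\sqrt{\log(Nn_k)}.$$

It follows that $|\langle\omega_k,y_k\rangle|/\|y_k\|\le C\sqrt{\log N}$, which gives the bound on $\rho_{k-1}$.

By (3), $\|g_k\|^2\asymp\tau_{k+1}\|g_{k+1}\|^2\asymp\Pi_k$. The scalar multiplying $y_k$ in (3) therefore has square of order $\Pi_k/n_k$. The three claims follow from the corresponding properties of $y_k$ and a union bound over $i$. ∎

## Appendix C. Proof of Theorem 6.1

Part (i) holds at $k=1$ by (2). Condition on $W_1,\dots,W_{k-1}$ and suppose $\Lambda(Q_k/2)\ge\kappa$ for a constant $\kappa>0$. We prove (ii) and (iii) at layer $k$, and (i) at layer $k+1$ when $k+1\le L-1$.

Drop the index $k$, and denote the columns of $F_k$ by $z_1,\dots,z_n$. By Lemma A.1, $H=\mathbb Ezz^T\succeq\kappa I$.

**Part (i).** Let $r=\lceil2/\gamma\rceil+1$. Form $r$ disjoint groups of $\lfloor n/r\rfloor$ columns, with empirical second moment matrices $\hat H^{(1)},\dots,\hat H^{(r)}$.

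Starting from $M=\mathbf 1\mathbf 1^T$, apply Lemma A.2 to the first $r-1$ groups in turn. Each step divides the norm bound by at least $N^{\gamma/2}$, until that bound reaches $1$. We obtain

$$0\preceq M'\preceq\hat H^{(1)}\circ\dots\circ\hat H^{(r-1)},\qquad M'_{ii}\ge c,\qquad\|M'\|\le1.$$

In the last group, the matrices $\operatorname{diag}(z_j)M'\operatorname{diag}(z_j)$ have norm at most $1$ and mean at least $cI$. So (T1) gives $M'\circ\hat H^{(r)}\succeq cI$.

Since $\hat H\succeq\hat H^{(t)}/(2r)$ for each $t$, Schur's theorem gives $\hat H^{\circ r}\succeq cI$. In particular $\hat H_{ii}\ge c$, and hence $\hat H^{\circ(r+1)}\succeq cI$. By A2, $Q_{k+1}/2\succeq\tau_0\hat H/2$. Parts (2) and (3) of Lemma A.1 now give $\Lambda(Q_{k+1}/2)\ge c$.

**Part (ii).** By Hoeffding's inequality, w.h.p. every entry of $\hat H-H$ has modulus at most $C\sqrt{\log N/n}$. On principal submatrices of order at most $2\log N$, this error has norm $o(1)$.

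**Part (iii).** Put $R=C_2(1+N/n)$ with $C_2\ge1$ to be chosen. Only the bound $M_{ii}\ge c$ needs proof. Lemma A.2 would lose a logarithm in $R$, so we use a dual function instead. Fix $i$.

*Step 1: the dual function.* Realize $z=\cos(\xi'+\xi''+\varphi\mathbf 1)$ with $\xi'=(Q/2)^{1/2}w'$ and $\xi''=(Q/2)^{1/2}w''$, where $w',w'',w$ are as in (T2). Then $z$ is a function of $w$.

The $2N$ functions $\cos\xi'_l$ and $\sin\xi'_l$ have Gram matrix at least $\kappa I$. In their dual basis, let $\chi'(w')$ and $\chi''(w')$ correspond to $\cos\xi'_i$ and $\sin\xi'_i$. Both have $L^2$ norm at most $\kappa^{-1/2}$. Define

$$\chi=\mathbb E\big[\chi'\cos(\xi''_i+\varphi)-\chi''\sin(\xi''_i+\varphi)\,\big|\,w\big].$$

The addition formula gives $\mathbb E[\chi z]=e_i$. Since $|\chi|\le\mathbb E[|\chi'|+|\chi''|\mid w]$, (T2) gives $\|\chi\|_{L^3}\le2\kappa^{-1/2}$.

Let $\bar\chi=\chi\mathbf 1\{|\chi|\le n^{1/3}\}$, so that $\mathbb E|\chi-\bar\chi|\le Cn^{-2/3}$. Let $\bar\chi_j$ be the copy attached to $z_j$. The Hoeffding and Chernoff inequalities give, w.h.p.,

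$$\frac1n\sum_j\bar\chi_jz_{j,i}=1+o(1),\qquad\frac1n\sum_j\bar\chi_j^2\le\frac8\kappa.\tag{4}$$

*Step 2: localization.* For $v=\hat H(\hat H+RI)^{-1}e_i$ we have

$$M_{ii}=(e_i-v)^T\hat H(e_i-v)+R\|v\|^2\le1,\qquad v^T\hat Hv\le1.$$

Let $R_1=CN\log N/n$. Conjugate $z_jz_j^T+R_1I$ by $(H+R_1I)^{-1/2}$. The resulting matrices have mean $I$ and norm at most $1+N/R_1$. So (T1) gives $H\preceq2\hat H+R_1I$ w.h.p. On that event $v^THv\le2+R_1/R\le\log^2N$. Thus $v$ lies in the deterministic set

$$\mathcal V=\{u:\ R\|u\|^2\le1,\ u^THu\le\log^2N\}.$$

*Step 3: a uniform bound.* For $u\in\mathcal V$ we have $|\langle z,u\rangle|\le\sqrt{N/R}\le\sqrt n$. Therefore

$$|\mathbb E\bar\chi\langle z,u\rangle|\le|u_i|+Cn^{-1/6}\le C_2^{-1/2}+o(1).$$

Let $S$ be the supremum over $u\in\mathcal V$ of $|n^{-1}\sum_j\bar\chi_j\langle z_j,u\rangle-\mathbb E\bar\chi\langle z,u\rangle|$. By Cauchy–Schwarz,

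$$\mathbb ES\le\Big(\frac{N\,\mathbb E\bar\chi^2}{Rn}\Big)^{1/2}\le\frac2{\sqrt{\kappa C_2}}.$$

Apply (T3) with $\sigma=n^{1/3}\log N$, $U=2n^{5/6}$ and $t=\log^2N$. By A1, w.h.p. $S\le4/\sqrt{\kappa C_2}+o(1)$. For large $C_2$, these estimates and (4) give

$$\frac1n\sum_j\bar\chi_j\langle z_j,e_i-v\rangle\ge\frac12.$$

By Cauchy–Schwarz and (4), $M_{ii}\ge(e_i-v)^T\hat H(e_i-v)\ge\kappa/32$. A union bound over $i$ completes the proof. ∎

## Appendix D. Proof of Lemma 4.2

Let $Z$ be the off-diagonal part of $M\circ GG^T$. Its entries have modulus at most $n$. Let $\tilde Z$ be the same matrix formed from independent uniform phases. Let $p$ be the least even integer with $p\ge\log N$, and assume $\varepsilon\le1/6$.

**Step 1: comparison of moments.** Let $\mathcal I\subset[N]$ with $|\mathcal I|\le p$. Restrict a column of $\Theta$ to $\mathcal I$ and reduce it modulo $2\pi$. Its density relative to the uniform law is

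$$\sum_{m\in\mathbb Z^{\mathcal I}}e^{-m^TQ_{\mathcal I\mathcal I}m/2}\,e^{\mathrm i\langle m,\theta-\varphi\mathbf 1\rangle}.$$

This differs from $1$ by at most $(1+3e^{-5\log^2N})^p-1\le6pe^{-5\log^2N}$. The columns are independent, so any $p$ rows are within total variation distance $6npe^{-5\log^2N}$ of uniform.

Each of the $N^p$ terms of $\operatorname{tr}Z^p$ involves at most $p$ rows and has modulus at most $n^p$. Since $p\le2\log N$ and $n\le N^{1/\gamma}$,

$$|\mathbb E\operatorname{tr}Z^p-\mathbb E\operatorname{tr}\tilde Z^p|\le12np\,(Nn)^pe^{-5\log^2N}\le(n/N)^p.\tag{5}$$

**Step 2: uniform phases.** In this model the rows of $G$ are independent. Write $M_{il}=\langle m_i,m_l\rangle$ with $m_i\in\mathbb R^N$, and put

$$B_j=\sum_iG_{ij}^2\,m_im_i^T.$$

We have $\|\mathbb EB_j\|\le\varepsilon n$, and each summand has norm at most $\log^2N$. By (T1), $\max_j\|B_j\|\le6\varepsilon n$ outside an event of probability $e^{-\log^3N}$.

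Condition on moduli $|G_{ij}|$ for which this bound holds. By sign invariance, the signs of the entries are independent and uniform. For $\mathcal I\subset[N]$ set

$$V_{\mathcal I}=\sum_{i\in\mathcal I}\sum_{j\le n}G_{ij}\,e_i(m_i\otimes e_j)^T.$$

Then

$$\mathbb EV_{\mathcal I}V_{\mathcal I}^T\preceq nI,\qquad\mathbb EV_{\mathcal I}^TV_{\mathcal I}\preceq\sum_jB_j\otimes e_je_j^T\preceq6\varepsilon nI.$$

The coefficient matrices are orthogonal in the Frobenius inner product and have Frobenius norm at most $\log N$. Fix $\mathcal I$. Apply (T4) to $V_{\mathcal I^c}$ with $\sigma=\sqrt n$, $v=\log N$ and $t=2\log^3N$. Since $n\ge N^\gamma$, we get $\|V_{\mathcal I^c}\|\le3\sqrt n$ outside an event of probability $e^{-\log^3N}$.

Condition also on such a $V_{\mathcal I^c}$. Then $A=V_{\mathcal I}V_{\mathcal I^c}^T$ is linear in the remaining signs. The matrix $\mathbb EAA^T$ is diagonal, and its $i$th entry is at most

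$$\sum_jG_{ij}^2\,m_i^TB_jm_i\le6\varepsilon n^2.$$

Also $\|\mathbb EA^TA\|\le9n\cdot6\varepsilon n$. Apply (T4) with $\sigma^2=54\varepsilon n^2$, $v=3\sqrt n\log N$ and the same $t$. This gives $\|A\|\le23\sqrt\varepsilon\,n$ outside an event of probability $e^{-\log^3N}$.

We always have $\|A\|\le Nn$. Removing the conditioning therefore gives

$$\mathbb E\|A\|^p\le(23\sqrt\varepsilon\,n)^p+3e^{-\log^3N}(Nn)^p\le(25\sqrt\varepsilon\,n)^p.$$

For a uniformly random subset $\mathcal I$ we have $\tilde Z=4\,\mathbb E_{\mathcal I}V_{\mathcal I}V_{\mathcal I^c}^T$. By Jensen's inequality, $\mathbb E\|\tilde Z\|^p\le(100\sqrt\varepsilon\,n)^p$.

**Step 3: conclusion.** By (5) and Markov's inequality,

$$\mathbb P(\|Z\|>\eta n)\le\frac{\mathbb E\operatorname{tr}Z^p}{(\eta n)^p}\le2N\Big(\frac{100\sqrt\varepsilon}{\eta}\Big)^p.$$

Since $p\ge\log N$, a sufficiently small constant $\varepsilon$ makes this smaller than any prescribed negative power of $N$. ∎
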